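# Optimal Rates for Optimal Transport with Empirical Conditional Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Optimal Transport (OT) between two conditional distributions that are observed through $m$ samples from each of two joints, whose covariate marginals may differ. For neural models, Manupriya et al. (2024) bound the excess of a kernel-regularized objective by $O(m^{-1/4})$, and their guarantee for the unregularized problem is asymptotic. We obtain optimal rates for both problems. With the same objective, models and regularization weight, a mixture of two fitted plans has excess $O(m^{-3/4}\log m)$, and no estimator has a better exponent. We then show that the kernel regularizer can be very slow for the unregularized problem: with a Gaussian kernel, the error in the transport cost can exceed an inverse power of $\log m$ for every regularization weight. A logarithmic kernel regularizer removes this obstruction. Under square-integrable covariate shift, it recovers the conditional costs and both marginals at rate $O(\sqrt{\log m/m})$ in every dimension. For models of a given finite size, it is minimax optimal up to absolute constants, for all atomless covariate marginals.

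## 1 INTRODUCTION

Conditional Optimal Transport (COT) asks for the cheapest coupling of two response distributions at each value of a covariate. When the covariate is continuous, each of its values is typically seen at most once. The two samples may also favour different covariate values, as treated and untreated patients often do.

Manupriya et al. (2024) address these difficulties by replacing the marginal constraints with kernel least-squares penalties of weight $\lambda$. Their Theorem 1 bounds the excess penalized objective by $\lambda$ times a Rademacher complexity and a confidence term. For neural generators and $\lambda=m^{1/4}$, this gives $O(m^{-1/4})$. They deduce asymptotic optimality for COT itself, without a rate.

In this paper, we ask how fast the penalized objective can be minimized, and how fast COT itself can be solved. The two questions turn out to need different regularizers. Table 1 collects the answers for neural models.

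**Contributions**

- We give a two-step estimator whose excess objective is controlled by a localized complexity, for every model. The bound is minimax optimal. We also sharpen the bound for the original estimator and show that it cannot match the two-step one (Theorem 1).
- We prove that these dimension-free guarantees do not transfer to COT, for any kernel or weight (Theorem 2).
- We determine the minimax error of COT as a function of the model size and the covariate laws. It is attained without knowing the covariate marginals (Theorem 3).

*Table 1: Rates for a fixed neural model containing an optimal plan. The first three rows use $\lambda=m^{1/4}$. The last assumes square-integrable covariate shift.*

| | Manupriya et al. | Our upper bound | Our lower bound |
|---|---|---|---|
| Excess objective, original estimator | $m^{-1/4}$ | $m^{-3/8}\sqrt{\log m}$ | $m^{-3/8}$, over two-plan models |
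| Excess objective, two-step estimator | N/A | $m^{-3/4}\log m$ | $m^{-3/4}$, any estimator |
| COT error, original estimator | no rate | N/A | $m^{-1/(4K)}$, with $K+3$ hidden units |
| COT error, logarithmic regularizer | N/A | $\sqrt{\log m/m}$ | $m^{-1/2}$, any estimator |

## 2 PRELIMINARIES

Let $\mathcal X$ be a standard Borel space, and let $\mathcal Y\subset\mathbb R^d$ be compact with diameter at most $1$. The letter $C$ denotes an absolute constant that may change between lines. We assume that the minimizers we use exist, and that they and the suprema below are measurable.

**Optimal Transport (OT)** For $p,q\in\mathcal P(\mathcal Y)$, let $W_c(p,q)$ be the least value of $\mathbb E\,c(U,U')$ over couplings $(U,U')$ of $p$ and $q$. We assume
$$0\le c\le1,\qquad |c(y,y')-c(z,z')|\le|y-z|+|y'-z'|.$$
This covers $|y-y'|$ and $\frac12|y-y'|^2$. The upper bounds in Theorem 1 use only $0\le c\le 1$. Besides the Wasserstein distances $W_1$ and $W_2$, we use
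$$W_{\exp}(p,q)=\inf\{\gamma>0:\ \mathbb E\,e^{|U-U'|/\gamma}\le e\text{ for some coupling}\}.$$
Jensen's inequality gives $W_1\le W_{\exp}$.

**Maximum Mean Discrepancy (MMD)** Let $k$ be a measurable characteristic kernel with separable RKHS and feature map $\phi$, normalized so that $\|\phi\|\le1$. Put $\mu(p)=\int\phi\,\mathrm dp$ and $\mathrm{MMD}(p,q)=\|\mu(p)-\mu(q)\|$. The kernel is *non-expansive* if $\phi$ is $1$-Lipschitz, in which case $\mathrm{MMD}\le W_1$.

**Plans and Models** A *plan* is a measurable map $\pi:\mathcal X\to\mathcal P(\mathcal Y\times\mathcal Y)$, with marginals $\pi_1(x),\pi_2(x)$. A *model* $\Pi$ is a set of plans. A subset of $\Pi$ is a $\gamma$-net if every $\pi\in\Pi$ has some $\pi'$ in the subset with $\pi_j(x)$ within $\gamma$ of $\pi'_j(x)$ for all $x$ and $j=1,2$. The smallest net sizes for MMD and for $W_{\exp}$ are $N_k(\gamma)$ and $N_{\exp}(\gamma)$.

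## 3 RELATED WORK

The closest work is Manupriya et al. (2024), whose formulation we adopt. Martino et al. (2026) analyse the same kernel loss for one conditional law, and obtain a statistical error of $O(\log m/m)$ in averaged squared MMD for parametric classes. Chai et al. (2026) prove a related bound for networks with scalar responses. Neither objective has a transport term. That term moves the population minimizer away from the true conditionals, and Theorem 1 shows that plain empirical minimization then loses the fast rate. Park et al. (2026) find minimax Wasserstein rates for Hölder families of conditionals and for conditional Brenier maps. Their exponents depend on the dimension, and their error is averaged under the sampling law. Lin et al. (2025, 2026) estimate the COT value under Lipschitz or smoothness assumptions. In contrast, we work with an arbitrary model, estimate the plan as well as the value, and allow three unrelated covariate laws.

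Several of our tools come from earlier work. The two-step estimator adapts the star algorithm (Audibert, 2007; Liang et al., 2015; Vijaykumar, 2021) and its midpoint variant (see Kanade et al., 2022). The logarithmic regularizer is the spread divergence of Zhang et al. (2020). Likelihoods of perturbed data were analysed in Wasserstein distance by Chae et al. (2023) and, for conditional generators, by Kumar et al. (2024). We control this regularizer by the classical Hellinger affinity argument (Barron and Cover, 1991). Vayer and Gribonval (2023) show that MMD controls Wasserstein distances poorly in general. Theorem 2 turns this phenomenon into a lower bound for the estimator, uniformly in $\lambda$. Our lower bounds use moment matching, as in Lepski et al. (1999), and the $\chi^2$ method for mixtures (Ingster and Suslina, 2003).

## 4 PROBLEM FORMULATION

Let $s(x),t(x)\in\mathcal P(\mathcal Y)$ be the two conditionals, and let $s_X,t_X$ be the covariate marginals of the two joints. Given a known auxiliary law $a$ on $\mathcal X$, define
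$$\mathcal C[\pi]=\iint c\,\mathrm d\pi(x)\,\mathrm da(x),\qquad W^*=\int W_c(s(x),t(x))\,\mathrm da(x).$$
A plan is *feasible* if $\pi_1=s$ and $\pi_2=t$. It is *optimal* if, in addition, $\mathcal C[\pi]=W^*$. We define the *COT error* by
$$\mathcal E[\pi]=\int\Big(\Big|\int c\,\mathrm d\pi(x)-W_c(s(x),t(x))\Big|+W_1(\pi_1(x),s(x))+W_1(\pi_2(x),t(x))\Big)\mathrm da(x).$$
It vanishes exactly when $\pi(x)$ is an optimal coupling of $s(x)$ and $t(x)$ for $a$-almost every $x$. It also dominates $|\mathcal C[\pi]-W^*|$.

### 4.1 Sample-Based Estimation

We observe two independent IID samples of size $m$, one from each joint, and pair them as $Z_i=(x_i,y_i,x_i',y_i')$. Let $P$ and $P_m$ denote the population and empirical means over $Z$, and let $\|h\|_2^2=Ph^2$. Put
$$\ell_\pi(Z)=\mathrm{MMD}^2(\pi_1(x),\delta_y)+\mathrm{MMD}^2(\pi_2(x'),\delta_{y'}).$$
The objectives of Manupriya et al. (2024) are
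$$\mathcal U[\pi]=\mathcal C[\pi]+\lambda P\ell_\pi,\qquad \hat{\mathcal U}_m[\pi]=\mathcal C[\pi]+\lambda P_m\ell_\pi .$$
Let $\pi^*$ and $\hat\pi_m$ be their respective minimizers over $\Pi$. We fit a second plan, with a small reward for differing from the first, and average the two:
$$\check\pi_m\in\arg\min_{\pi\in\Pi}\Big\{\hat{\mathcal U}_m[\pi]-\frac{\lambda}{128}P_m(\ell_\pi-\ell_{\hat\pi_m})^2\Big\},\qquad \tilde\pi_m=\frac{\hat\pi_m+\check\pi_m}2. \tag{1}$$
To sample from $\tilde\pi_m$, one chooses between two members of $\Pi$ with a fair coin.

For a function class $\mathcal G$, let $\mathrm{Rad}(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_i\epsilon_ig(Z_i)$, where the $\epsilon_i$ are Rademacher signs. The complexities $\mathcal R_m(\Pi)$ and $\mathcal R'_m(\Pi)$ of Manupriya et al. are those of the two summands of $\ell_\pi$. We localize them by setting
$$\mathcal F=\{\tau(\ell_\pi-\ell_{\pi'}):\tau\in[0,1],\ \pi,\pi'\in\Pi\},\qquad \mathcal F_r=\{h\in\mathcal F:\|h\|_2\le r\},$$
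$$\rho_m=\inf\{r>0:\mathrm{Rad}(\mathcal F_r)\le r^2\},\qquad \varepsilon_m^2=\rho_m^2+\frac{\log(4/\delta)}m .$$
The following lemma is a standard localization estimate.

**Lemma 1.** *With probability at least $1-\delta$, every $h\in\mathcal F$ satisfies*
$$|(P-P_m)h|\le C(\varepsilon_m\|h\|_2+\varepsilon_m^2),\qquad |(P-P_m)h^2|\le\tfrac12\|h\|_2^2+C\varepsilon_m^2 .$$
*Moreover, $\rho_m^2\le2\mathcal R_m(\Pi)+2\mathcal R_m'(\Pi)$, and $\rho_m^2\le C\big(\gamma+\log(2N_k(\gamma))/m\big)$ for all $\gamma\in[0,1]$.*

**Theorem 1.** *Let $\Pi$ be any model and let $\lambda>0$.*

1. *With probability at least $1-\delta$,*
$$\mathcal U[\tilde\pi_m]-\mathcal U[\pi^*]\le C\lambda\varepsilon_m^2 .$$
2. *If $\Pi$ contains a feasible plan, then on the same event,*
$$\mathcal U[\hat\pi_m]-\mathcal U[\pi^*]\le C(\sqrt\lambda\,\varepsilon_m+\lambda\varepsilon_m^2).$$
3. *Let $c(y,y')=|y-y'|$, let $a=s_X=t_X$ be atomless, and let $u,v\in\mathcal Y$ be at distance $1$. Put $b=\|\phi(u)-\phi(v)\|$.*

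   *(a) For all $m$ and $N\ge2$, there is a model of at most $N$ plans with the following property. For every estimator, whether or not it takes values in $\Pi$, some $(s,t)$ with an optimal plan in $\Pi$ forces excess at least $\frac{b^2\lambda}{16}\min\{1,\frac{\log N}{2m}\}$ with probability at least $1/4$.*

   *(b) If $\lambda=\lambda_m\to\infty$, there are $s,t$ and two-plan models $\Pi_m$, each containing a feasible plan, on which $\hat\pi_m$ has excess $b\sqrt{\lambda/m}$ with probability at least $0.15$ for large $m$.*

The proofs are in Supplementary §S1.1 and §S1.2. By Lemma 1, part 1 is at least as strong as the general bound of Manupriya et al., up to an absolute constant, for every model and whenever $\log(4/\delta)\le m$. For $N$ plans it gives $C\lambda\log(N/\delta)/m$, which matches part 3(a). Part 3(b) shows that the second step in (1) cannot be dropped.

### 4.2 Limits of the MMD Regularizer

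A small excess in $\mathcal U$ need not give a comparably small COT error. A plan can lower its cost by altering its marginals in ways that the kernel barely detects.

**Theorem 2.** *Let $c(y,y')=|y-y'|$ and $a=s_X=t_X$. In each case below, the instance does not depend on $m$, the model contains an optimal plan, and $c_1>0$ depends only on the instance and the kernel. Each conclusion holds with probability tending to $1$, and also holds for $\tilde\pi_m$.*

1. *Let $k$ be Gaussian, $\mathcal Y=[-\frac12,\frac12]$, $\mathcal X$ a bounded Euclidean set, and $K\ge2$. Let $\Pi$ consist of all ReLU generators with one hidden layer of $K+3$ units, weights and biases in $[-2,2]$, noise uniform on $\mathcal Y$, and outputs clipped to $\mathcal Y^2$. Take $s(x)$ uniform on $\mathcal Y$ and $t(x)=\delta_0$. Then*
$$W^*-\mathcal C[\hat\pi_m]\ge c_1\lambda^{-1/K}\quad\text{for all }1\le\lambda\le\sqrt m .$$
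2. *Let $\mathcal Y$ be a ball of diameter $1$ in $\mathbb R^d$. For every kernel $k$, there are $s,t$ and a model with $N_{\exp}(\gamma)\le1+4/\gamma$ such that*
$$W^*-\mathcal C[\hat\pi_m]\ge c_1m^{-1/d}(\log m)^{-5}\quad\text{for all }\lambda>0 .$$
*If $k$ is Gaussian, the instance can be chosen so that the right side is $c_1(\log m)^{-5}$.*

The proof is in §S1.3. Part 1 concerns the neural setting of Manupriya et al., where $\lambda=m^{1/4}$ leaves an error of at least $c_1m^{-1/(4K)}$. The model in part 2 is not a network, but it has polynomial covering numbers, as networks do. Since that bound holds for all $\lambda$ simultaneously, it also covers data-driven tuning.

### 4.3 Estimation with a Logarithmic Regularizer

For $0<\sigma\le1$ and $\xi\sim\mathcal N(0,I_d)$, we replace $\mathrm{MMD}^2(p,\delta_y)$ by
$$S(p,y)=-\mathbb E_\xi\log\int e^{-|y+\sigma\xi-u|^2/(2\sigma^2)}\,\mathrm dp(u).$$
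The inner integral is the Gaussian kernel mean embedding of $p$, evaluated near $y$. The loss is finite even when $y$ is outside the support of $p$, so it applies to implicit generators. Let $p_\sigma$ be the density of $p*\mathcal N(0,\sigma^2I_d)$, and put $H(p,q)=\|\sqrt{p_\sigma}-\sqrt{q_\sigma}\|_{L^2}$.

**Lemma 2.** *Let $p,q\in\mathcal P(\mathcal Y)$, $Y\sim q$ and $h=S(p,\cdot)-S(q,\cdot)$. Then:*

- *(i) $\mathbb E\,h(Y)\le W_2^2(p,q)/(2\sigma^2)$.*
- *(ii) $\mathbb E\,e^{-h(Y)/2}\le1-\frac12H^2(p,q)$.*
- *(iii) $W_1^2(p,q)\le2H^2(p,q)+8d\sigma^2$.*
- *(iv) $\sup_{\mathcal Y}|h|\le8d\sigma^{-4}W_{\exp}(p,q)$.*

Put $L_\pi(Z)=S(\pi_1(x),y)+S(\pi_2(x'),y')$. We consider a penalized estimator and a constrained one:
$$\bar\pi_m\in\arg\min_{\pi\in\Pi}\ \mathcal C[\pi]+\lambda P_mL_\pi,$$
$$\pi_m^\dagger\in\arg\min\Big\{\mathcal C[\pi]:\ \pi\in\Pi,\ P_mL_\pi\le\inf_{\pi'\in\Pi}P_mL_{\pi'}+r^2\Big\}.$$
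The three covariate laws enter the error only through the function
$$\omega(r)=\omega_{s_X}(r)+\omega_{t_X}(r),\qquad \omega_\nu(r)=\sup\Big\{\int\theta\,\mathrm da:\ 0\le\theta\le1,\ \int\theta^2\,\mathrm d\nu\le r^2\Big\}.$$

**Theorem 3.** *Let $a,s_X,t_X$ be arbitrary. In parts 1 and 2, let $N\ge N_{\exp}(\sigma^4/(8dm))$.*

1. *For any $\pi^\circ\in\Pi$, put $\eta^2=\int W_2^2(\pi_1^\circ,s)\,\mathrm ds_X+\int W_2^2(\pi_2^\circ,t)\,\mathrm dt_X$ and*
$$r^2=\frac{2\log N+3}m+8d\sigma^2+\frac{\eta^2}{2\sigma^2}.$$
*Then*
$$\mathbb E\,\mathcal E[\bar\pi_m]\le\mathcal C[\pi^\circ]-W^*+3\omega(r)+\lambda r^2+\frac{9\,\omega(r)^2}{2\lambda r^2}.$$
*For $\lambda=2\omega(r)/r^2$, the last three terms sum to at most $8\omega(r)$.*
2. *Suppose that $\Pi$ contains an optimal plan. Take $\sigma^2=1/(dm)$ and $r^2=(2\log(N/\delta)+11)/m$. With probability at least $1-\delta$,*
$$\mathcal E[\pi_m^\dagger]\le6\,\omega(r).$$
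3. *Let $s_X,t_X$ be atomless, let $c(y,y')=|y-y'|$, and let $\mathcal Y$ have diameter $1$. For all $m$ and $N\ge2$, there is a model of at most $N$ plans with the following property. For every real-valued estimator $\hat W$, some $(s,t)$ with an optimal plan in the model satisfies*
$$\mathbb P\Big(|\hat W-W^*|\ge\tfrac1{16}\,\omega\big(\sqrt{\log N/m}\big)\Big)\ge\tfrac14 .$$
*Hence the same lower bound holds for the COT error of every plan estimator.*

The proofs are in §S1.4 and §S1.5. Parts 2 and 3 identify $\omega(\sqrt{\log N/m})$ as the minimax error, in the worst case over models of size $N$, for both the plan and the value. The constants do not depend on $d$ or on the covariate laws. The lower bound allows the estimator to know $s_X$ and $t_X$, whereas $\pi^\dagger_m$ uses neither.

If $a$ has densities with respect to $s_X$ and $t_X$, Hölder's inequality gives, for $1<q\le2$,
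$$\omega(r)\le\kappa_q\,r^{2-2/q},\qquad \kappa_q=\Big\|\frac{\mathrm da}{\mathrm ds_X}\Big\|_{L^q(s_X)}+\Big\|\frac{\mathrm da}{\mathrm dt_X}\Big\|_{L^q(t_X)}. \tag{2}$$
Even without a moment condition, truncating the densities shows that $\omega(0+)=0$. If instead $a$ charges a null set of $s_X$ or $t_X$, the indicator of that set gives $\omega(0+)>0$, and the minimax error does not vanish.

### 4.4 Modelling the Transport Plan

A *neural model* consists of the plans $\pi_w(x)=\mathrm{Law}(g_w(x,\zeta))$. Here $w$ ranges over a bounded subset of $\mathbb R^{n_w}$, the noise satisfies $\mathbb E\,e^{|\zeta|}<\infty$, and
$$|g_w(x,z)-g_{w'}(x,z)|\le\Lambda(1+|z|)\,|w-w'| . \tag{3}$$
By induction over the layers, (3) holds for feed-forward networks with Lipschitz activations, bounded weights and bounded covariates. This includes the factorized generators with Gaussian noise of Manupriya et al. (2024).

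**Corollary 1.** *Let $\Pi$ be a fixed neural model.*

1. *Let $k$ be non-expansive and $\lambda=m^{1/4}$. With probability at least $1-1/m$, the excess of $\tilde\pi_m$ is $O(m^{-3/4}\log m)$. If $\Pi$ contains a feasible plan, the excess of $\hat\pi_m$ is $O(m^{-3/8}\sqrt{\log m})$.*
2. *Suppose that $\Pi$ contains an optimal plan and $\kappa_2<\infty$. Then $\sigma^2=1/(dm)$ and $\lambda=\sqrt{m/\log m}$ give $\mathbb E\,\mathcal E[\bar\pi_m]=O(\sqrt{\log m/m})$.*
3. *The exponents $3/4$ and $1/2$ are minimax optimal, already for fixed ReLU models with one parameter.*

The proof is in §S1.6. On every instance in Theorem 2, Theorem 3 gives error $O(\sqrt{\log m/m})$. The slow rates there are therefore caused by the regularizer.

## 5 CONCLUSION

One additional fit improves the exponent for the MMD-regularized objective from $1/4$ to the optimal $3/4$. Reaching the optimal rate for COT itself requires changing the regularizer, and the logarithmic one is minimax optimal under arbitrary atomless covariate shift. Our results are statistical: they assume exact minimization and exact integration over the generator's noise. Approximating $S$ by sampling may be expensive when $\sigma$ is small. Efficient approximation of $S$, and the logarithmic gaps in Corollary 1, are left for future work.

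## References

- Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NIPS*.
- Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37.
- Bartlett, P., Bousquet, O., and Mendelson, S. (2005). Local Rademacher complexities. *Annals of Statistics*, 33.
- Chae, M., Kim, D., Kim, Y., and Lin, L. (2023). A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. *JMLR*, 24.
- Chai, J., Fan, J., and Gu, Y. (2026). Neural generative distributional regression. arXiv:2605.02062.
- Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Kanade, V., Rebeschini, P., and Vaškevičius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.
- Kumar, S., Yang, Y., and Lin, L. (2024). A likelihood based approach to distribution regression using conditional deep generative models. Preprint.
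- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.
- Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.
- Lin, S., Gao, Z., Blanchet, J., and Glynn, P. (2025). Causal partial identification via conditional optimal transport. arXiv:2506.00257.
- Lin, S., Gao, Z., Blanchet, J., and Glynn, P. (2026). Statistical inference in causal partial identification with smooth densities. arXiv:2602.20681.
- Manupriya, P., Das, R. K., Biswas, S., and SakethaNath, J. (2024). Consistent optimal transport with empirical conditional measures. *AISTATS*. arXiv:2305.15901.
- Martino, M., Hosseini, B., Sagiv, A., and Taghvaei, A. (2026). On the error analysis of triangular transport maps for conditional generation via MMD-based objectives. arXiv:2610.33610.
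- Park, S., Moon, K.-S., and Kim, H. (2026). Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490.
- Vayer, T. and Gribonval, R. (2023). Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *JMLR*, 24.
- Vijaykumar, S. (2021). Localization, convexity, and star aggregation. arXiv:2105.08866.
- Zhang, M., Hayes, P., Bird, T., Habib, R., and Barber, D. (2020). Spread divergence. *ICML*.

## S1 THEORETICAL PROOFS

### S1.1 Proof of Lemma 1

We use Talagrand's inequality in the following form.

**Theorem (restated from Bartlett et al., 2005, Theorem 2.1).** *Suppose that every $g\in\mathcal G$ has $|g|\le B$ and $Pg^2\le V$. With probability at least $1-2e^{-z}$,*
$$\sup_{g\in\mathcal G}|(P-P_m)g|\le C\big(\mathrm{Rad}(\mathcal G)+\sqrt{Vz/m}+Bz/m\big).$$

*Proof of Lemma 1.* Members of $\mathcal F$ are bounded by $8$, and $\mathcal F$ is closed under multiplication by $[0,1]$. Hence $\mathrm{Rad}(\mathcal F_r)/r$ is nonincreasing. Since $\varepsilon_m>\rho_m$, we get $\mathrm{Rad}(\mathcal F_{A\varepsilon_m})\le A\varepsilon_m^2$ for all $A\ge1$. By the contraction principle, squaring the functions multiplies this complexity by at most $16$. Also, $Ph^4\le64Ph^2$.

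Apply the restated theorem to $\mathcal F_{A\varepsilon_m}$ and to its squares, with $z=\log(4/\delta)$. There is an absolute $C_1\ge1$ such that, with probability at least $1-\delta$,
$$|(P-P_m)h|,\ |(P-P_m)h^2|\le C_1A\varepsilon_m^2\qquad\text{for all }h\in\mathcal F_{A\varepsilon_m}.$$
Take $A=2C_1$. If $\|h\|_2>A\varepsilon_m$, apply this to $A\varepsilon_mh/\|h\|_2$. The result is $|(P-P_m)h|\le C_1\varepsilon_m\|h\|_2$ and $|(P-P_m)h^2|\le\frac12\|h\|_2^2$. This proves the first assertion.

For every $r$, we have $\mathrm{Rad}(\mathcal F_r)\le2\,\mathrm{Rad}(\{\ell_\pi\})\le2\mathcal R_m(\Pi)+2\mathcal R'_m(\Pi)$. This gives the first bound on $\rho_m$.

For the second, fix a minimal MMD $\gamma$-net. Let $h_j$ range over the at most $N_k(\gamma)^2$ loss differences of its members, which include $0$. Replacing a plan by its net point changes $\ell_\pi$ by at most $8\gamma$. So each $h\in\mathcal F_r$ is uniformly within $16\gamma$ of some $\tau h_j$ with $0\le\tau\le\tau_j$, where $\tau_j$ is the largest number in $[0,1]$ with $\|\tau_jh_j\|_2\le r+16\gamma$.

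Put $T=\log(2N_k(\gamma))/m$. Bernstein's maximal inequality for the finite family $\{\tau_jh_j\}$ gives
$$\mathrm{Rad}(\mathcal F_r)\le16\gamma+C\big((r+16\gamma)\sqrt T+T\big)\le C(r\sqrt T+T+\gamma).$$
The right side is at most $r^2$ when $r^2$ is a large enough absolute multiple of $T+\gamma$. ∎

### S1.2 Proof of Theorem 1

Write $\ell_\pi=\|\Phi_\pi\|^2$, where
$$\Phi_\pi(Z)=\big(\mu(\pi_1(x))-\phi(y),\ \mu(\pi_2(x'))-\phi(y')\big).$$
The map $\pi\mapsto\Phi_\pi$ is affine, and $\|\Phi_\pi\|^2\le8$. Cauchy–Schwarz and the parallelogram identity give
$$(\ell_\pi-\ell_{\pi'})^2\le32\|\Phi_\pi-\Phi_{\pi'}\|^2,\qquad \ell_{(\pi+\pi')/2}\le\frac{\ell_\pi+\ell_{\pi'}}2-\frac{(\ell_\pi-\ell_{\pi'})^2}{128}. \tag{S1}$$
In parts 1 and 2 we work on the event of Lemma 1.

**Part 1.** Put $f=\ell_{\hat\pi_m}-\ell_{\pi^*}$ and $g=\ell_{\check\pi_m}-\ell_{\hat\pi_m}$. Comparing each of the two empirical minimizers with $\pi^*$ gives
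$$\mathcal U[\hat\pi_m]-\mathcal U[\pi^*]\le\lambda(P-P_m)f, \tag{S2}$$
$$\mathcal U[\check\pi_m]-\mathcal U[\pi^*]\le\lambda(P-P_m)(f+g)+\tfrac\lambda{128}(P_mg^2-P_mf^2).$$
Since $\mathcal C$ is linear, (S1) gives $\mathcal U[\tilde\pi_m]\le\frac12\mathcal U[\hat\pi_m]+\frac12\mathcal U[\check\pi_m]-\frac\lambda{128}Pg^2$. We combine these three inequalities and apply Lemma 1:
$$\begin{aligned}\frac{\mathcal U[\tilde\pi_m]-\mathcal U[\pi^*]}\lambda&\le(P-P_m)\Big(f+\frac g2\Big)+\frac{P_mg^2-2Pg^2-P_mf^2}{256}\\&\le C\varepsilon_m(\|f\|_2+\|g\|_2)+C\varepsilon_m^2-\frac{\|f\|_2^2+\|g\|_2^2}{512}.\end{aligned}$$
Maximizing over the two norms bounds the last line by $C\varepsilon_m^2$.

**Part 2.** Let $\pi^\circ\in\Pi$ be feasible. Given the covariates, $\Phi_{\pi^\circ}$ has mean zero, while $\Phi_\pi-\Phi_{\pi^\circ}$ depends on the covariates only. Hence, for every plan $\pi$,
$$M[\pi]:=P(\ell_\pi-\ell_{\pi^\circ})=P\|\Phi_\pi-\Phi_{\pi^\circ}\|^2\ge\tfrac1{32}\|\ell_\pi-\ell_{\pi^\circ}\|_2^2 .$$
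Lemma 1 then yields
$$|P_m(\ell_\pi-\ell_{\pi^\circ})-M[\pi]|\le\tfrac12M[\pi]+C\varepsilon_m^2\qquad\text{for all }\pi\in\Pi. \tag{S3}$$
As $0\le c\le1$, comparison with $\pi^\circ$ gives $M[\pi^*]\le1/\lambda$ and $P_m(\ell_{\hat\pi_m}-\ell_{\pi^\circ})\le1/\lambda$. By (S3), $M[\hat\pi_m]\le2/\lambda+C\varepsilon_m^2$. Therefore $\|f\|_2\le C(\lambda^{-1/2}+\varepsilon_m)$. The claim follows from (S2) and Lemma 1.

For part 3 we need a testing bound, which we use again in §S1.5.

**Lemma S1.** *Let $\nu\in\mathcal P(\mathcal X)$ be atomless, let $N\ge2$, and let $\theta:\mathcal X\to[0,1]$ satisfy $\int\theta^2\mathrm d\nu\le\log N/(2m)$. There are functions $e_1,\dots,e_{N-1}:\mathcal X\to\{\pm1\}$ with the following property. For $u\ne v$, put*
$$q_0(x)=\tfrac12(\delta_u+\delta_v),\qquad q_j(x)=q_0(x)+\tfrac12e_j(x)\theta(x)(\delta_u-\delta_v).$$
*Given $n\le2m$ draws with $X\sim\nu$ and $Y\sim q_j(X)$, every test of $j=0$ against $j\ge1$, possibly randomized, errs with probability at least $1/4$ under some $j$.*

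*Proof.* The measure $\theta^2\nu$ is atomless. Partition $\mathcal X$ into sets of equal $\theta^2\nu$-mass indexed by $\{\pm1\}^{N-1}$, and let $e_j$ be the $j$th coordinate of the index. Then $\int e_ie_j\theta^2\mathrm d\nu=0$ for $i\ne j$.

Under $q_0$, the product of the one-sample likelihood ratios of $q_i$ and $q_j$ has mean $1+\int e_ie_j\theta^2\mathrm d\nu$. So the uniform mixture of the $n$-sample alternatives has $\chi^2$-divergence
$$\frac{(1+\int\theta^2\mathrm d\nu)^n-1}{N-1}\le1$$
from the null. Their total variation distance is then at most $1/2$, so the two error probabilities sum to at least $1/2$. ∎

**Part 3(a).** Apply Lemma S1 with $\nu=s_X$ and the constant function $\theta^2=\min\{1,\log N/(2m)\}$. Under hypothesis $j$, let $s=t=q_j$. Let $\Pi$ consist of the corresponding diagonal plans, which have zero cost.

Under hypothesis $j$, any plan $\pi$ has excess at least $\lambda\int\mathrm{MMD}^2(\pi_1,q_j)\,\mathrm ds_X$. In the $L^2(s_X)$ distance induced by MMD, each $q_j$ with $j\ge1$ is at distance $b\theta/2$ from $q_0$. Accept $j=0$ when the estimated first marginal is closer than $b\theta/4$ to $q_0$. Whenever this test errs, the excess is at least $\lambda b^2\theta^2/16$.

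**Part 3(b).** Let $s=t=q_0$. Let $\pi^\circ$ swap $u$ and $v$, so that it is feasible with cost $1$. Let
$$\pi'=(\tfrac12+\beta)\delta_{(u,u)}+(\tfrac12-\beta)\delta_{(v,v)},\qquad\text{where }\beta>0\text{ and }2\lambda b^2\beta^2=1+b\sqrt{\lambda/m}.$$
Since $\beta\to0$, this is a plan for large $m$. Take $\Pi_m=\{\pi^\circ,\pi'\}$. Then $\mathcal U[\pi']-\mathcal U[\pi^\circ]=b\sqrt{\lambda/m}$.

Let $T$ be the sum of the two sample frequencies of $u$, minus $1$. Expanding the squares gives
$$\hat{\mathcal U}_m[\pi']-\hat{\mathcal U}_m[\pi^\circ]=b\sqrt{\lambda/m}-2\lambda b^2\beta T .$$
As $2\lambda b^2\beta\ge b\sqrt{2\lambda}$, this is negative when $\sqrt{2m}\,T>1$. By the central limit theorem, the probability of that event tends to $\mathbb P(\mathcal N(0,1)>1)>0.15$. ∎

### S1.3 Proof of Theorem 2

Let $k$ be Gaussian and let $p,q$ be supported on a line. Bochner's formula gives $\mathrm{MMD}^2(p,q)=\mathbb E|\hat p(\Omega)-\hat q(\Omega)|^2$, where hats denote Fourier transforms and $\Omega$ is a centred Gaussian variable. We use this in both parts.

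**Part 1.** Define
$$\psi=-2^{-K-1}\sum_{i=0}^K(-1)^i\binom Ki\mathbf 1_{[i-1,i)} .$$
Then $|\psi|\le\frac12$, $|\hat\psi(z)|\le|z|^K$, and $\int\psi=\int y\psi=0$. Since $|y|=y+2\max(-y,0)$, we also have $\int|y|\psi=-2^{-K-1}$.

For $0<\beta\le1/(2K)$, let $p_\beta$ have density $1+\psi(y/\beta)$ on $\mathcal Y$. The increasing map that sends the uniform law to $p_\beta$ is piecewise linear, with $K+2$ breakpoints and slopes in $[\frac23,2]$. It is therefore a network with $K+3$ units and parameters in $[-2,2]$. So $\pi_\beta=p_\beta\otimes\delta_0$ lies in $\Pi$, as does the optimal plan $\pi^\circ=s\otimes\delta_0$. We have
$$\mathcal C[\pi_\beta]=W^*-2^{-K-1}\beta^2,\qquad M[\pi_\beta]\le\beta^{2K+2}\,\mathbb E\,\Omega^{2K}.$$

Take $\delta=1/m$. The Gaussian feature map is Lipschitz, so Lemma 1 and the covering bound (S6) below give $\varepsilon_m^2=O(\log m/m)$. From $\hat{\mathcal U}_m[\hat\pi_m]\le\hat{\mathcal U}_m[\pi_\beta]$ and (S3),
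$$W^*-\mathcal C[\hat\pi_m]\ge2^{-K-1}\beta^2-\tfrac32\lambda\beta^{2K+2}\,\mathbb E\,\Omega^{2K}-C\lambda\varepsilon_m^2 .$$
The same inequality holds for $\tilde\pi_m$, by part 1 of Theorem 1 and $M[\tilde\pi_m]\ge0$. The event of Lemma 1 does not depend on $\lambda$.

Choose $\beta$ to be a small fixed multiple of $\lambda^{-1/(2K)}$. The first two terms together are then at least a constant times $\lambda^{-1/K}\ge m^{-1/4}$. The last term is $O(m^{-1/2}\log m)$, which is negligible in comparison.

**Part 2.** The conditionals and plans below do not depend on $x$.

*Building blocks.* Along a diameter of $\mathcal Y$, place closed balls $B_l=B(z_l,r_l)$, $l\ge1$, with $r_l=1/(20l^2)$. Since $\sum_l4r_l<1$, we can arrange that the doubled balls are disjoint, lie in $\mathcal Y$, and miss two points $u,v\in\mathcal Y$. We construct $p_l,q_l\in\mathcal P(B_l)$ with
$$\mathrm{MMD}(p_l,q_l)=O(2^{-l}),\qquad W_1(p_l,q_l)=h_l .$$
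Here $h_l=\frac12r_l4^{-l/d}$ for a general kernel, and $h_l=r_l/l$ for a Gaussian kernel. It suffices to achieve $W_1\ge h_l$, because mixing $q_l$ with $p_l$ scales both distances down by the same factor.

For a general kernel, let $n=4^l$. By a volume comparison, $B_l$ contains $2n$ points at mutual distance at least $r_l(2n)^{-1/d}\ge h_l$. Pair them up. Independently at random, assign one point of each pair to $p_l$ and the other to $q_l$, each with weight $1/n$. The expected squared MMD is at most $4/n$, so some assignment works.

For a Gaussian kernel, take $l+1$ collinear points in $B_l$ with spacing $h_l$, indexed by $i=0,\dots,l$. Give point $i$ the weight $2^{1-l}\binom li$. The even points form $p_l$ and the odd points form $q_l$. Then $W_1\ge h_l$, and
$$\mathrm{MMD}^2(p_l,q_l)=4\,\mathbb E\sin^{2l}(h_l\Omega/2)\le4\big(l\,h_l^2\,\mathbb E\Omega^2/2\big)^l=O(4^{-l}).$$

*The instance.* Let $w_l=1/(2l(l+1))$, and let $\Gamma_l$ be an optimal coupling of $p_l$ and $q_l$. Define
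$$\pi^\circ=\tfrac14\delta_{(u,u)}+\tfrac14\delta_{(v,v)}+\sum_{l\ge1}w_l\Gamma_l,$$
and let $s,t$ be its marginals. On each $B_l$, choose a Kantorovich potential for $(p_l,q_l)$ that vanishes at $z_l$, and assign the value $0$ to $u$ and $v$. By the placement of the doubled balls, the resulting function is $1$-Lipschitz. Its integral against $s-t$ equals $\sum_lw_lh_l=\mathcal C[\pi^\circ]$. Hence $\pi^\circ$ is optimal.

Let $\alpha_l=2^{-l-1}$. Obtain $\pi_{l,\pm}$ from $\pi^\circ$ by replacing $\Gamma_l$ with the diagonal coupling of $p_l$, and adding $\pm\alpha_l(\delta_{(u,u)}-\delta_{(v,v)})$. Then
$$\mathcal C[\pi_{l,\pm}]=W^*-w_lh_l,$$
and $w_lh_l$ is decreasing in $l$. Let $\Pi$ consist of $\pi^\circ$ and all the $\pi_{l,\pm}$.

Each marginal of $\pi_{l,\pm}$ arises from that of $\pi^\circ$ by moving mass $\alpha_l$ a distance at most $1$, and the remaining mass a distance at most $2r_l$. For $l\ge2/\gamma$,
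$$\alpha_le^{1/\gamma}+e^{2r_l/\gamma}\le\tfrac12+\sqrt e<e .$$
So $\pi^\circ$ covers all these levels, and $N_{\exp}(\gamma)\le1+4/\gamma$.

*The empirical minimizer.* Let $f=\phi(u)-\phi(v)$, and put
$$A=\frac1m\sum_i\phi(y_i)-\mu(s),\qquad A'=\frac1m\sum_i\phi(y'_i)-\mu(t),\qquad G=\langle f,A+A'\rangle .$$
The marginal embeddings of $\pi_{l,\pm}$ differ from $\mu(s)$ and $\mu(t)$ by $\pm\alpha_lf$ and $\pm\alpha_lf+w_l(\mu(p_l)-\mu(q_l))$, respectively. Expanding the squares gives, uniformly in $l$,
$$P_m(\ell_{\pi_{l,\pm}}-\ell_{\pi^\circ})=\mp2\alpha_lG+O\big(\alpha_l(\alpha_l+w_l\|A'\|)\big).$$

Let $J=\lceil\log_4(m\log m)\rceil$. Since $\mathbb E\|A'\|^2\le1/m$, we have $\alpha_J+w_J\|A'\|=o_{\mathbb P}(m^{-1/2})$. On the other hand, $\sqrt m\,G$ has a nondegenerate Gaussian limit, because $s$ charges both $u$ and $v$, and $f(u)-f(v)=\|f\|^2>0$. So, with probability tending to $1$, we have $G\ne0$ and the remainder is at most $\frac12\alpha_l|G|$ in absolute value for all $l\ge J$.

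On this event, the displayed difference is at most $-\frac32\alpha_J|G|$ for $\pi_{J,\operatorname{sign}G}$. It is at least $-\frac54\alpha_J|G|$ for $\pi^\circ$ and for every plan of level $l>J$. All of these plans also cost more than $\pi_{J,\operatorname{sign}G}$. Hence, for every $\lambda$, the minimizer has level at most $J$, and
$$W^*-\mathcal C[\hat\pi_m]\ge w_Jh_J .$$
For a general kernel, $w_Jh_J$ has order $J^{-4}(m\log m)^{-1/d}$. For a Gaussian kernel, it has order $J^{-5}$. These give the stated bounds. No plan in $\Pi$ costs more than $W^*$, so $\tilde\pi_m$ retains at least half of this deficit. ∎

### S1.4 Proof of Lemma 2

We have $h(y)=\mathbb E_\xi\log(q_\sigma/p_\sigma)(y+\sigma\xi)$, and $Y+\sigma\xi$ has density $q_\sigma$.

(i) It follows that $\mathbb E\,h(Y)=\mathrm{KL}(q_\sigma\|p_\sigma)$. By joint convexity of KL, this is at most $\mathbb E|U-U'|^2/(2\sigma^2)$ for every coupling of $p$ and $q$.

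(ii) By Jensen's inequality, $\mathbb E\,e^{-h(Y)/2}\le\int\sqrt{p_\sigma q_\sigma}=1-\frac12H^2(p,q)$.

(iii) After adding a constant, a $1$-Lipschitz function on $\mathcal Y$ extends to a $1$-Lipschitz $f$ on $\mathbb R^d$ with $|f|\le\frac12$. Hence
$$\int f\,\mathrm d(p-q)\le2\sigma\sqrt d+\tfrac12\|p_\sigma-q_\sigma\|_{L^1}\le2\sigma\sqrt d+H(p,q).$$
Take the supremum over $f$ and square.

(iv) Fix $y\in\mathcal Y$ and $\xi$, and put $V(u)=|y+\sigma\xi-u|^2/(2\sigma^2)$. On $\mathcal Y$, both the Lipschitz constant and the oscillation of $V$ are at most $B=(1+\sigma|\xi|)/\sigma^2\ge1$.

Take a coupling $(U,U')$ of $p$ and $q$ with $\mathbb E\,e^{|U-U'|/\gamma}\le e$. Let $Q$ be its reweighting by $e^{-V(U)}/\mathbb E\,e^{-V(U)}$, a density that is at most $e^B$. Two applications of Jensen's inequality give
$$\log\frac{\mathbb E\,e^{-V(U)}}{\mathbb E\,e^{-V(U')}}=-\log\mathbb E_Q\,e^{V(U)-V(U')}\le B\,\mathbb E_Q|U-U'|\le B\gamma\log\mathbb E_Q\,e^{|U-U'|/\gamma}\le\gamma B(B+1).$$
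Now average over $\xi$, using $\mathbb E\,B^2\le4d\sigma^{-4}$. This gives $-h(y)\le8d\sigma^{-4}\gamma$. Exchange $p$ and $q$, and take the infimum over $\gamma$. ∎

### S1.5 Proof of Theorem 3

For a plan $\pi$, put $\theta_1=W_1(\pi_1,s)$ and $\theta_2=W_1(\pi_2,t)$. These are functions of $x$ with values in $[0,1]$. Let
$$D^2[\pi]=\int\theta_1^2\,\mathrm ds_X+\int\theta_2^2\,\mathrm dt_X .$$

**Reduction to $D$.** Gluing couplings and using the Lipschitz property of $c$, we get
$$\int c\,\mathrm d\pi(x)-W_c(s(x),t(x))\ge-\theta_1(x)-\theta_2(x).$$
Since $|z|=z+2\max(-z,0)$, it follows that
$$\mathcal E[\pi]\le\mathcal C[\pi]-W^*+3\int(\theta_1+\theta_2)\,\mathrm da\le\mathcal C[\pi]-W^*+3\,\omega(D[\pi]). \tag{S4}$$
The function $\omega$ is nondecreasing. Rescaling $\theta$ in its definition shows that $\omega(zr)\le z\,\omega(r)$ for $z\ge1$.

**Controlling $D$ by the Empirical Loss.** Put $h_\pi(Z)=L_\pi(Z)-S(s(x),y)-S(t(x'),y')$ and
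$$G[\pi]=\int H^2(\pi_1,s)\,\mathrm ds_X+\int H^2(\pi_2,t)\,\mathrm dt_X .$$
By Lemma 2(ii) and the independence of the two samples, $Pe^{-h_\pi/2}\le e^{-G[\pi]/2}$.

Fix a $W_{\exp}$-net of radius $\gamma=\sigma^4/(8dm)$ and size at most $N$. Let $\Xi$ be the maximum of $G[\pi']-P_mh_{\pi'}$ over the net. Then $\mathbb E\,e^{m\Xi/2}\le N$, and so
$$\mathbb E\,\Xi\le\frac{2\log N}m,\qquad\mathbb P\Big(\Xi>\frac{2\log(N/\delta)}m\Big)\le\delta .$$
Let $\pi'$ be the net point of $\pi\in\Pi$. Lemma 2(iv) gives $|h_\pi-h_{\pi'}|\le2/m$. Since $W_1\le\min(1,W_{\exp})$, we have $D^2[\pi]\le D^2[\pi']+4\gamma$. Lemma 2(iii) gives $D^2[\pi']\le2G[\pi']+16d\sigma^2$. Together, these show that
$$\tfrac12D^2[\pi]\le P_mh_\pi+\Xi+8d\sigma^2+\frac3m\qquad\text{for all }\pi\in\Pi. \tag{S5}$$

**Part 1.** Let $R=\Xi+8d\sigma^2+3/m+P_mh_{\pi^\circ}$. Lemma 2(i) gives $\mathbb E\,R\le r^2$. Write $D=D[\bar\pi_m]$. Comparing $\bar\pi_m$ with $\pi^\circ$ and using (S5), we obtain
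$$\mathcal C[\bar\pi_m]\le\mathcal C[\pi^\circ]+\lambda R-\tfrac\lambda2D^2 .$$
Insert this into (S4), and use $\omega(D)\le\omega(r)(1+D/r)$:
$$\mathcal E[\bar\pi_m]\le\mathcal C[\pi^\circ]-W^*+\lambda R+3\omega(r)+\frac{3\omega(r)}rD-\frac\lambda2D^2 .$$
The last two terms sum to at most $9\omega(r)^2/(2\lambda r^2)$. Taking expectations proves the claim.

**Part 2.** Let $\pi^\circ\in\Pi$ be optimal, so that $h_{\pi^\circ}=0$. With probability at least $1-\delta$, (S5) gives $P_mh_\pi\ge\frac12D^2[\pi]-r^2$ for all $\pi\in\Pi$. On this event,
$$-r^2\le\inf_{\pi\in\Pi}P_mh_\pi\le0 .$$
The left inequality shows that $\pi^\circ$ satisfies the constraint, so $\mathcal C[\pi_m^\dagger]\le W^*$. The right one gives $P_mh_{\pi_m^\dagger}\le r^2$, so $D[\pi^\dagger_m]\le2r$. By (S4), $\mathcal E[\pi_m^\dagger]\le3\omega(2r)\le6\omega(r)$.

**Part 3.** Put $r=\sqrt{\log N/m}$. By symmetry, assume that $\omega_{s_X}(r)\ge\omega(r)/2$. Then $\omega_{s_X}(r/\sqrt2)\ge\omega_{s_X}(r)/\sqrt2>\omega(r)/4$. So there is $\theta:\mathcal X\to[0,1]$ with
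$$\int\theta^2\,\mathrm ds_X\le\frac{\log N}{2m},\qquad\int\theta\,\mathrm da\ge\frac{\omega(r)}4 .$$
Apply Lemma S1 with $\nu=s_X$ and $|u-v|=1$. Under hypothesis $j$, let $s=q_j$ and $t=q_0$. Let the model consist of one optimal plan for each hypothesis.

The second sample has the same law under all hypotheses, so it acts only as randomization. Under $j=0$ we have $W^*=0$. Under every $j\ge1$ we have $W^*=\frac12\int\theta\,\mathrm da\ge\omega(r)/8$. Accept $j=0$ when $\hat W<\omega(r)/16$. Whenever this test errs, $|\hat W-W^*|\ge\omega(r)/16$, and Lemma S1 gives the claim. For a plan estimator $\pi$, take $\hat W=\mathcal C[\pi]$. ∎

### S1.6 Proof of Corollary 1

Let $B=\log\mathbb E\,e^{1+|\zeta|}\ge1$. By Jensen's inequality, $\mathbb E\,e^{(1+|\zeta|)/B}\le e$. Couple two generators through the same noise. By (3), their marginals are within $\Lambda B|w-w'|$ in $W_{\exp}$. If the weights lie in a ball of radius $R$, a packing argument gives
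$$N_{\exp}(\gamma)\le(1+2R\Lambda B/\gamma)^{n_w}. \tag{S6}$$

For a non-expansive kernel, $N_k\le N_{\exp}$. Lemma 1 with $\gamma=\delta=1/m$ gives $\varepsilon_m^2=O(\log m/m)$, and part 1 follows from Theorem 1.

For part 2, apply part 1 of Theorem 3 with an optimal $\pi^\circ$, taking $N$ to be the right side of (S6). Then $\eta=0$ and $r^2\asymp\log m/m$, while (2) gives $\omega(r)\le\kappa_2r$. Every term of the bound is $O(r)$.

For part 3, take $\mathcal Y=[0,1]$, $c(y,y')=|y-y'|$ and $a=s_X=t_X$. For $w\in[0,1]$ and $\zeta\sim\mathcal N(0,1)$, let $p_w$ be the law of
$$Y_w=(w+\zeta)_+-(w+\zeta-1)_+ .$$
Split $[0,1]$ into $\lceil\sqrt m\rceil$ equal intervals. By data processing, the laws of $2m$ samples at the two ends of any interval have KL divergence at most $1$. By Pinsker's inequality, every test between them errs with probability at least $1/8$ under one of the two.

First take the model $g_w=(Y_w,Y_w)$, with $s=t=p_w$. By the triangle inequality, the ends of some interval are at MMD distance at least $\mathrm{MMD}(p_0,p_1)/\lceil\sqrt m\rceil$. The reduction to testing in part 3(a) of Theorem 1 then forces excess of order $\lambda/m=m^{-3/4}$.

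Next take the model $g_w=(Y_w,0)$, with $s=p_w$ and $t=\delta_0$, so that $W^*=\mathbb E\,Y_w$. Since $\mathbb E\,Y_1>\mathbb E\,Y_0$, the values at the ends of some interval differ by at least a constant times $m^{-1/2}$. The same reduction forces a COT error of that order. ∎
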